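# The Computational Price of Safety against Tail Risk in Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how light the regret tail of a stochastic linear bandit policy can be when computation is limited. Consider policies in dimension $d$ with horizon $T$ that make at most $Q$ calls to a linear optimization oracle and have worst-case expected regret at most $B$. The smallest worst-case probability of a regret above $x$ that they can achieve is
$$\exp\left(-\Theta\left(\frac{Bx}{T}\cdot\frac{\min\{d,\ln Q\}}{d^2}\right)\right).$$
This holds whenever $Q\ge T^4$, $B\ge Cd\sqrt T$ and $8B\le x\le T/6$, and it hides only absolute constants. Polynomially many calls therefore suffice for the optimal expected regret, while the optimal tail needs exponentially many. A polynomial loss remains for explicitly described action sets on which linear optimization is easy, unless NP = RP. We also treat time-varying action sets. There, the tuning parameter of the light-tailed policy of Simchi-Levi, Zheng and Zhu turns out to be, up to logarithmic factors, the logarithm of the number of calls that its guarantee requires.

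## 1. Introduction

In a stochastic linear bandit, a decision maker repeatedly picks a vector from an action set and receives a noisy linear reward. The model is useful because its statistical difficulty depends on the dimension $d$ and not on the number of actions. In routing, matching or portfolio selection the actions are too many to list, and they are reached through a routine that maximizes linear functions.

A small expected regret does not rule out a disastrous run. Simchi-Levi, Zheng and Zhu (2022) showed that worst-case optimal expected regret is compatible with an exponentially decaying regret tail, and they extended their design to linear bandits. The extension maximizes a convex function over the action set in each period, which they point out can be NP-hard. They propose improving both the tail bound and the computational efficiency as future work.

The hardness of one step in one policy says little about other policies. For expected regret on a fixed action set the obstacle can be avoided, since the minimax rate $d\sqrt T$ is attainable with linear optimization alone. This leads to our question.

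***Can a computationally efficient policy be as safe against tail risk as an unrestricted one? If not, how much safety does a given amount of computation buy?***

We answer the first question negatively and the second up to absolute constants.

### 1.1 Our Contributions

1. We prove a lower bound on the regret tail of every policy that makes $Q$ oracle calls (Theorem 1). With polynomially many calls, the tail exponent is smaller than the unrestricted optimum by a factor of order $d/\ln T$. When $T$ is a large constant multiple of $d^2$, every such policy incurs linear regret with probability at least $1/\mathrm{poly}(T)$. An unrestricted policy achieves $\exp(-\Omega(\sqrt T))$ there.

2. We design an any-time policy that matches the lower bound at all thresholds at once, with no logarithmic loss (Theorem 2). This determines the trade-off among expected regret, tail risk and oracle calls (Corollary 1). It also determines the minimax regret at a prescribed confidence level (Corollary 2).

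3. We show that a gap survives when the policy sees a complete description of the action set. On a family of finite sets with polynomial-time linear optimization, every polynomial-time policy loses a factor $d^{1/2-\varepsilon}$ in the exponent unless NP = RP (Theorem 3).

4. For time-varying action sets, we obtain the guarantee of Simchi-Levi et al. (2022) for their tuning parameter $\eta\in[1,d]$ with $e^{O(\eta)}d\ln T$ calls per period (Theorem 4). We also show that any policy with that guarantee needs $e^{\tilde\Omega(\eta)}$ calls.

### 1.2 Related Work

Fan and Glynn (2021) showed that policies optimized for instance-dependent regret have heavy regret tails. Simchi-Levi et al. (2022, 2023) constructed light-tailed policies and studied the trade-off between expectation and tail, with extensions to linear bandits. For $K$ arms, Lee and Oh (2026) match the lower bound of Lattimore and Szepesvári (2020, Theorem 17.1) up to constants. Further tail bounds for linear contextual bandits appear in the preprint arXiv:2612.09742. To our knowledge, all lower bounds in this line of work are purely statistical. Our change of measure is of the same type as theirs.

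On the computational side, Dani et al. (2008) noted that the optimistic step can be NP-hard, and gave a variant that uses $2d$ oracle calls per period and loses a factor $\sqrt d$. Gopalan (2027) attains the minimax rate with one call per period. Theorem 1 applies to these policies and to linear Thompson sampling.

The closest earlier result is due to Wagenmaker et al. (2021). Up to logarithms in $T$ and lower-order terms, they obtain regret $\sqrt{(\bar\gamma+d\ln(1/\delta))T}$ with probability $1-\delta$, where $\bar\gamma=O(d^2)$ is a squared Gaussian width. A relaxation, which they solve efficiently under semi-bandit feedback, gives $\sqrt{\bar\gamma T\ln(1/\delta)}$. Corollary 2 shows that under bandit feedback this passage from a sum to a product is unavoidable in the worst case, apart from a saving of exactly the order $\ln Q$ under the root.

Several of our tools are borrowed.

- Hiding a spike in a ball, and approximating a norm by nets in low-dimensional blocks, come from the oracle complexity of the diameter (Brieden et al. 2001).
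- Designs reweighted by estimated gaps are used by Foster et al. (2021) and Zhu et al. (2022). Lemma 2 is a variant of a search routine in the latter paper.
- The recursion between true and estimated gaps follows Agarwal et al. (2014) and Simchi-Levi and Xu (2022).
- The design iteration and its initialization follow Khachiyan (1996) and Kumar and Yıldırım (2005).
- Encoding NP witnesses by list-decodable codes is an idea of Kumar and Sivakumar (1999).

What is new is the link between computation and regret tails, and the policy and analysis that make this link tight.

### 1.3 Organization and Notation

Section 2 gives the model. Section 3 treats a fixed action set behind an oracle, Section 4 explicit action sets, and Section 5 time-varying ones. Section 6 concludes. Complete proofs are in the appendix.

We write $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$. The norm $\|\cdot\|$ is Euclidean, and $\|a\|_V^2=a^\top Va$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $O,\Omega,\Theta$ hide absolute constants, and a tilde also hides powers of $\ln T$.

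## 2. The Setup

Let $d\ge2$. An instance $\nu$ has a compact action set $\mathcal A$ that spans $\mathbb R^d$ and lies in the unit ball, and an unknown parameter $\theta$ with $\|\theta\|\le1$. In period $t$ the policy plays $a_t\in\mathcal A$ and observes $r_t=\theta^\top a_t+\epsilon_t$. Given the past and $a_t$, the noise satisfies $\mathbb E e^{\lambda\epsilon_t}\le e^{\lambda^2/2}$ for all real $\lambda$. The gaps and the pseudo regret are
$$\Delta(a)=\max_{a^*\in\mathcal A}\theta^\top(a^*-a)\in[0,2],\qquad R(T)=\sum_{t=1}^T\Delta(a_t).$$

### 2.1 Oracle Budget, Expected Regret, Tail Exponent

**1. Oracle budget.** A call $\mathrm{LO}(v)$ returns a maximizer of $v^\top a$ over $\mathcal A$. The tie-breaking rule is part of the instance. A *$Q$-policy* is a randomized policy that knows $d$ and $T$, and learns about $\mathcal A$ through at most $Q$ calls in total. Each of its actions must lie in the convex hull of the answers received so far. Its other computation is unlimited, and $Q=\infty$ is allowed.

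**2. Expected regret.** We write $\Pi(B,Q)$ for the set of $Q$-policies with $\sup_\nu\mathbb E[R(T)]\le B$.

**3. Tail exponent.** The best exponent at threshold $x$ is
$$\mathcal E(B,Q,x)=\sup_{\pi\in\Pi(B,Q)}\Big\{-\ln\sup_\nu\mathbb P\big(R(T)\ge x\big)\Big\}.$$

## 3. The Basic Case: A Fixed Action Set behind an Oracle

### 3.1 Few Oracle Calls Force a Heavier Tail

**Theorem 1.** *Let $0<2z\le x\le T/6$. If a $Q$-policy satisfies $\sup_\nu\mathbb P(R(T)>z)\le1/4$, then*
$$\sup_\nu\mathbb P\big(R(T)\ge x\big)\ge\frac14\exp\left(-192\,\frac{zx}{T}\cdot\frac{d\wedge\ln(4Q)}{d^2}\right).$$
*By Markov's inequality, this applies to every policy in $\Pi(B,Q)$ with $z=4B$. It remains true if the instances are restricted to convex action sets, with either standard Gaussian noise or $\pm1$ rewards.*

**Proof Idea.** Take the convex hull of one safe action and an orthogonal ball of radius $\rho\approx\sqrt{(\ln Q)/d}$. Add a random unit vector $u$. With constant probability, $Q$ calls do not reveal $u$.

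To find out whether $u$ is better than the safe action, the policy must then sample the ball. A sample from the ball carries a fraction $\rho^2/d$ of the information in a sample of $u$. The factor $1/d$ is the statistical cost of an unknown direction, and $\rho^2$ is the computational cost. The regret budget limits the number of such samples, and a change of measure finishes the proof.

**Remarks.**

1. Take $z=T/12$ and $x=T/6$. Whether or not the hypothesis holds, *every* $Q$-policy satisfies
$$\sup_\nu\mathbb P\big(R(T)>T/12\big)\ge\tfrac14(4Q)^{-3T/d^2}.$$
For $T=\kappa d^2$ with $\kappa$ a large constant, and $Q=\mathrm{poly}(T)$, this is a polynomial tail. Theorem 2 with $D=d^2$ and $q=d$ gives $\exp(-\Omega(\sqrt T))$ in the same regime. The separation is a high-dimensional effect: for fixed $d$, efficient policies can be light-tailed.

2. The proof is unchanged if the policy is told the whole action set except $u$, and may play the known part without calls.

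### 3.2 More Oracle Calls Permit a Lighter Tail

Our policy runs in epochs. Each epoch assigns a weight $w(a)>0$ to every action and works with the rescaled actions $\bar a=a/\sqrt{w(a)}$. For a distribution $p$ on $\mathcal A$, let $V(p)=\sum_ap(a)\bar a\bar a^\top$. A routine $\mathrm{Search}(v)$ returns an action that maximizes $|v^\top\bar a|$ up to a factor 2. Lemma 2 implements it with logarithmically many calls.

**Algorithm 1 (Probed Design).** The inputs are a weight $w$ and a number of probes $M$.

1. For $i=1,\dots,d$, choose a unit vector $v_i$ orthogonal to $\bar y_1,\dots,\bar y_{i-1}$ and set $y_i=\mathrm{Search}(v_i)$. Let $p$ be uniform on $y_1,\dots,y_d$.
2. Draw $M$ fresh vectors $g\sim N(0,I)$ and run $\mathrm{Search}(V(p)^{-1/2}g)$ for each.
3. If some answer $a$ has $\|\bar a\|^2_{V(p)^{-1}}>8d$, multiply $p$ by $1-1/d$, add mass $1/d$ at $a$, and return to step 2. Otherwise output $p$.

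**Algorithm 2 (Probed Exploration).** The inputs are an integer $D\ge d^2$ and a real $q\in[1,d]$. Set $\hat\theta_0=0$ and $b_j=D2^j$. Epoch $j=0,1,\dots$ lasts $3D4^j$ periods.

1. Set $\hat a_j=\mathrm{LO}(\hat\theta_j)$, $\hat\Delta_j(a)=2\wedge\hat\theta_j^\top(\hat a_j-a)$ and $w_j(a)=2^{-j}+\hat\Delta_j(a)$.
2. Obtain $p_j$ from Algorithm 1 with weight $w_j$ and $M_j=\lceil6e^{2q}b_j\rceil$.
3. Play each $a$ in the support of $p_j$ exactly $\lceil b_jp_j(a)/w_j(a)\rceil$ times. Let $\hat\theta_{j+1}$ be the least squares estimate from these observations.
4. Play $\hat a_j$ for the rest of the epoch.

The parameter $D$ sets the amount of exploration, and $q$ sets the amount of computation.

**Theorem 2.** *For every instance and every $T\ge1$, Algorithm 2 has the following properties.*

1. *It makes at most $Ce^{2q}d^2(T\vee D)$ calls in the first $T$ periods.*
2. *$\mathbb E[R(T)]\le C\sqrt{DT}$.*
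3. *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R(T)\le C\sqrt{DT}+C\,\frac{d^2}{q}\sqrt{\frac TD}\,\ln\frac1\delta .$$

**Proof Idea.** The estimation error in an epoch depends on two features of the set $\{V(p)^{-1/2}\bar a\}$. Its Gaussian width controls the typical error, and its radius controls large deviations.

An exact optimal design has radius $\sqrt d$, and hence width at most $d$. Random probes detect a large width at once. They detect a single long vector only when a probe happens to be correlated with it. A design that survives the probes therefore has width $O(d)$ but radius only $O(d/\sqrt q)$. This is why computation affects the tail and leaves the expectation alone.

No action is ever eliminated, so the policy recovers from a bad epoch. An error in the gap estimates shrinks by a factor 8 per epoch, while epochs lengthen by a factor 4. The regret is then bounded on every sample path by a geometrically weighted sum of the errors, which avoids a union bound over epochs.

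### 3.3 The Optimal Trade-off

**Corollary 1.** *If $Q\ge T^4$, $B\ge Cd\sqrt T$ and $8B\le x\le T/6$, then*
$$\mathcal E(B,Q,x)=\Theta\left(\frac{Bx}{T}\cdot\frac{d\wedge\ln Q}{d^2}\right).$$
*A single policy in $\Pi(B,Q)$ attains this order for all such $x$.*

At the minimax level $B=Cd\sqrt T$, the unrestricted exponent is $\Theta(x/\sqrt T)$. It is free of the dimension, and reaching it takes $e^{\Omega(d)}$ calls. Knowing the confidence level in advance does not remove the loss.

**Corollary 2.** *Let $T\ge Cd^2$, $Q\ge T^4$ and $0<\delta\le1/16$. The infimum of the values $z$ for which some $Q$-policy has $\sup_\nu\mathbb P(R(T)>z)\le\delta$ is*
$$\Theta\left(T\wedge d\sqrt{T\left(1+\frac{\ln(1/\delta)}{d\wedge\ln Q}\right)}\right).$$

**Remarks.**

1. At the customary level $\delta=1/\mathrm{poly}(T)$, the quantity in Corollary 2 is of order $d\sqrt T$ for every $Q\ge T^4$. The computational gap appears only further out in the tail.

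2. Corollary 1 also holds for the empirical regret $R(T)-\sum_t\epsilon_t$ when $CB\le x\le T/12$. Each tail of the noise sum at level $x/2$ is at most $\exp(-x^2/(8T))$, and in this range that exponent dominates the one in the corollary.

## 4. The Explicit Case: From Oracle Calls to Running Time

Theorem 1 hides part of the action set. A policy that can read a full description of the set might hope to do better. The next result limits that hope.

**Theorem 3.** *There is a family of finite action sets in $\mathbb Q^d$, each specified by a string of length $O(d)$, with the following properties.*

1. *Given the string, linear optimization can be solved exactly in deterministic polynomial time.*
2. *Fix $\varepsilon\in(0,1/2)$. Let $T,B,x$ be polynomially bounded, polynomial-time computable integer functions of $d$, with $B\ge d\sqrt T$ and $8B\le x\le T/6$ for large $d$. Suppose a randomized policy reads the string and runs in time $\mathrm{poly}(d)$. Suppose that, with $\pm1$ rewards, it satisfies*
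$$\sup_{\theta}\mathbb E[R(T)]\le B,\qquad\sup_\theta\mathbb P\big(R(T)\ge x\big)\le\exp\left(-\frac{Bx}{d^{3/2-\varepsilon}\,T}\right)$$
*on all sets of the family of sufficiently large dimension. Then NP = RP.*

By Corollary 1, unlimited computation gives an exponent of order $Bx/(dT)$ once $B\ge Cd\sqrt T$. Polynomial time therefore loses at least a factor $d^{1/2-\varepsilon}$.

**Proof Idea.** The spikes now encode the satisfying assignments of a formula by a Reed–Solomon code. A spike can beat all the short actions only if the objective is noticeably correlated with it. List decoding then recovers the spike, so linear optimization is easy. The argument for Theorem 1 shows that a policy with too light a tail must play a spike even when the rewards say nothing about it. Simulating the policy then decides satisfiability.

## 5. Extension to Time-varying Action Sets

We now adopt the linear model of Simchi-Levi et al. (2022), with unit noise level. The compact set $\mathcal A_t$ lies in the unit ball and may depend on the past, and we assume only $\|\theta\|_\infty\le1$. Regret is measured against the best action of each period, and $\mathrm{LO}_t$ is the oracle for $\mathcal A_t$.

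Fix $\eta>0$ and an integer $q\in[1,d]$. Split the coordinates into $\lceil d/q\rceil$ blocks of size at most $q$. In each block take a 1-net of the unit sphere with at most $3^q$ points, and let $\mathcal N$ be the union of these nets. Put $\alpha=4\lceil d/q\rceil$ and $\lambda_t=\sqrt{\eta t/d}$.

**Algorithm 3 (Probed Linear UCB).** In period $t$, let $V=I+\sum_{i<t}a_ia_i^\top$ and $\hat\theta=V^{-1}\sum_{i<t}a_ir_i$.

1. Call $\mathrm{LO}_t(\hat\theta+s\lambda_t\sqrt\alpha\,V^{-1/2}v)$ for all $v\in\mathcal N$ and all $s\in\{0\}\cup\{2^{-i}:0\le i\le\log_2t\}$.
2. Play the answer that maximizes $\hat\theta^\top a+\alpha\lambda_t\|a\|^2_{V^{-1}}$.

**Theorem 4.** *Algorithm 3 makes at most $d3^q(2+\log_2t)$ calls in period $t$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $T\ge2$,*
$$R(T)\le C\left(\frac{\sqrt\eta}{q}+\frac1{\sqrt\eta}\right)d^{3/2}\sqrt T\ln T+C\sqrt{\frac{dT}\eta}\,\ln\frac1\delta .$$

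**Remarks.**

1. For $\eta\ge q$, the expected regret is at most $B=C(\sqrt\eta/q)d^{3/2}\sqrt T\ln T$. For $x\ge8B$, the exponent is $\Omega(qBx/(d^2T\ln T))$. A budget $Q\ge T^4$ with $T\ge Cd^2$ allows $q=\Theta(d\wedge\ln Q)$. So for these values of $B$, Theorem 1 is tight up to one factor $\ln T$ for time-varying sets as well.

2. Theorem 7 of Simchi-Levi et al. (2022), read with $1\le\eta\le d$, gives expected regret $\tilde O(d^{3/2}\sqrt{T/\eta})$ and exponent $\tilde\Omega(x\sqrt{\eta/(dT)})$ for large $x$. Algorithm 3 with $q=\lceil\eta\rceil$ achieves both.

3. The exponential cost in $\eta$ is necessary. Suppose a policy in $\Pi(B,Q)$ with $B=Ld^{3/2}\sqrt{T/\eta}$ has exponent at least $\Lambda=x\sqrt{\eta/(dT)}/L$ at one $x\in[8B,T/6]$. Theorem 1 gives $\Lambda\le\ln4+768L^2\Lambda\ln(4Q)/\eta$. Since $\Lambda\ge8d$, we get
$$\ln(4Q)\ge\frac{\eta}{1536L^2}.$$
For horizons polynomial in $d$, their guarantee at $\eta=1$ is therefore attainable efficiently. At that level of expected regret, no policy with polynomially many calls improves its exponent by a power of $d$.

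## 6. Conclusion

In linear bandits, a lighter regret tail can be bought with expected regret or with computation. The exponent grows linearly in the first and logarithmically in the second, until the number of oracle calls is exponential in the dimension. The two improvements proposed by Simchi-Levi et al. (2022), a better tail and efficient computation, are each possible, and Corollary 1 states how far they can be combined.

Two questions remain. For explicit action sets we prove a loss of $d^{1/2-\varepsilon}$, against nearly $d$ in the oracle model, and we do not know which is the truth. Our lower bounds also use specially built sets. It would be useful to know which familiar sets, such as matchings or paths, admit the optimal tail in polynomial time.

## Appendix

Both lower bounds rest on one lemma. Put $n=d-1$. Let $a_0$ be the last standard basis vector, identify its orthogonal complement with $\mathbb R^n$, and write $v'$ for the projection of $v$ onto $\mathbb R^n$. For $\rho\in(0,1]$, let
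$$\mathcal K=\mathrm{conv}\big(\{a_0\}\cup\{y\in\mathbb R^n:\|y\|\le\rho\}\big).$$
Given $0<2z\le x\le T/6$ and a unit vector $u\in\mathbb R^n$, put
$$\mu=x/T,\qquad\theta_0=\mu a_0,\qquad\theta_u=\mu a_0+3\mu u.$$
Both parameters have norm at most 1.

**Lemma 1.** *Let $u$ be a random unit vector with $\mathbb E(u^\top y)^2=\|y\|^2/n$ for all $y\in\mathbb R^n$. Consider a randomized decision rule that has no access to $u$ except through the rewards, which are either unit-variance Gaussian or $\pm1$-valued. Let $\mathbb P_0$ and $\mathbb P_1$ be the joint laws of $u$, the internal randomness and the history under the parameters $\theta_0$ and $\theta_u$. Define*
$$F=\Big\{a_t\in\mathcal K\text{ for all }t\le T,\quad\mu\sum_{t\le T}(1-a_0^\top a_t)\le z\Big\}.$$
*On $F$ we have $\sum_t\theta_u^\top(u-a_t)\ge x$. Moreover, every event $E\subseteq F$ with $\mathbb P_0(E)\ge1/2$ satisfies*
$$\mathbb P_1(E)\ge\frac14\exp\left(-\frac{24\rho^2zx}{nT}\right).$$

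**Proof of Lemma 1.** Let $s_t=1-a_0^\top a_t$. If $a_t\in\mathcal K$, then $s_t\in[0,1]$ and $\|a_t'\|\le\rho s_t$. Hence
$$\theta_u^\top(u-a_t)\ge3\mu-\mu(1-s_t)-3\mu s_t=2\mu(1-s_t).$$
On $F$ these terms sum to at least $2x-2z\ge x$.

For the second claim, halt the experiment just before the first action that would violate $F$. This does not change the probability of $E$ under either law.

Every action now played has $|\theta_u^\top a_t|\le3\mu\le1/2$. For means $m_0,m_1$ with $|m_1|\le1/2$, the divergence between the reward laws is at most $\frac43(m_0-m_1)^2$. Indeed, it equals $(m_0-m_1)^2/2$ in the Gaussian case, and it is at most $(m_0-m_1)^2/(1-m_1^2)$ in the $\pm1$ case.

Under $\mathbb P_0$, the actions are independent of $u$. Summing over the periods played, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le12\mu^2\,\mathbb E_0\sum_t(u^\top a_t')^2\le\frac{12\mu^2\rho^2}{n}\,\mathbb E_0\sum_ts_t\le\frac{12\rho^2zx}{nT}.$$
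By data processing, the left side is at least $\mathbb P_0(E)\ln(1/\mathbb P_1(E))-\ln2$. Rearranging proves the claim. ∎

**Proof of Theorem 1.** Let $\rho^2=1\wedge(2\ln(4Q)/n)$, and let $u$ be uniform on $\{\pm n^{-1/2}\}^n$. Fix an oracle for $\mathcal K$. Let the oracle for $\mathcal K_u=\mathrm{conv}(\mathcal K\cup\{u\})$ return $u$ if $u$ is strictly better than every point of $\mathcal K$, and otherwise agree with the oracle for $\mathcal K$.

Call a query $v$ a *hit* if $v^\top u>\rho\|v'\|$. The two oracles agree on every query that is not a hit. If $\rho=1$, there are no hits. If $\rho<1$, Hoeffding's inequality shows that a fixed query is a hit with probability at most $e^{-n\rho^2/2}=1/(4Q)$.

Apply Lemma 1 to the policy equipped with the oracle for $\mathcal K$. Under $\mathbb P_0$ it faces the instance $(\mathcal K,\theta_0)$, where its regret is $\mu\sum_t(1-a_0^\top a_t)$. So $\mathbb P_0(F)\ge3/4$. Its queries are independent of $u$, so a hit occurs with probability at most $1/4$. The event $E=F\cap\{\text{no hit}\}$ therefore has $\mathbb P_0(E)\ge1/2$.

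Under $\mathbb P_1$ and on $E$, the run coincides with a run of the policy on the instance $(\mathcal K_u,\theta_u)$. That run has regret at least $x$. Averaging over $u$ shows that some such instance has $\mathbb P(R(T)\ge x)\ge\mathbb P_1(E)$. Finally, $n\ge d/2$ gives $\rho^2/n\le8(d\wedge\ln(4Q))/d^2$. ∎

Theorem 2 needs two lemmas about a single epoch $j$. In them we drop the subscript $j$ from $\hat\theta$, $\hat a$ and $w$.

**Lemma 2.** *For every $v\ne0$, one can find $y\in\mathcal A$ with $|v^\top\bar y|\ge\frac12\max_a|v^\top\bar a|$ using $2j+10$ calls.*

**Proof of Lemma 2.** Call $\mathrm{LO}(\pm v)$, and rescale $v$ so that $\max_a|v^\top a|=1$. Then call $\mathrm{LO}(\pm v+\lambda\hat\theta)$ for $\lambda\in\{2^{-3},2^{-2},\dots,2^j\}$. Return the answer with the largest $|v^\top\bar a|$.

Let $a^\circ$ maximize $|v^\top\bar a|$, and put $w^\circ=w(a^\circ)$. By symmetry we may assume $m=v^\top a^\circ>0$. One of the first two answers has $|v^\top\bar a|\ge(2+2^{-j})^{-1/2}\ge3^{-1/2}$. If $w^\circ=2+2^{-j}$, this answer is optimal.

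Otherwise $w^\circ=\tilde w(a^\circ)$, where $\tilde w(a)=2^{-j}+\hat\theta^\top(\hat a-a)\ge w(a)$. Since $m/\sqrt{w^\circ}\ge3^{-1/2}$, $m\le1$ and $2^{-j}\le w^\circ\le3$, we have $1/3\le m/w^\circ\le2^j$. So some $\lambda$ in the grid has $\tau=\lambda w^\circ/m\in[1/3,2/3]$. The answer $y=\mathrm{LO}(v+\lambda\hat\theta)$ maximizes $v^\top a-\lambda\tilde w(a)$. Therefore
$$v^\top y\ge(1-\tau)m+\lambda w(y)\ge2\sqrt{\tau(1-\tau)}\;m\sqrt{w(y)/w^\circ}.$$
Since $2\sqrt{\tau(1-\tau)}>1/2$, the lemma follows. ∎

**Lemma 3.** *Algorithm 1 executes step 2 at most $2d^2$ times, and its output has at most $2d^2$ support points. For $q\in[1,d]$, with probability at least $1-2d^2\exp(-Me^{-2q}/2)$, the final matrix $V=V(p)$ satisfies*
$$\max_a\|\bar a\|_{V^{-1}}\le\frac{24d}{\sqrt q},\qquad\mathbb E_{g\sim N(0,I)}\max_a|g^\top V^{-1/2}\bar a|\le48d.\tag{1}$$

**Proof of Lemma 3.** *Termination.* Since $\mathcal A$ spans $\mathbb R^d$, each $|v_i^\top\bar y_i|$ is positive. Let $H$ have rows $v_i^\top/|v_i^\top\bar y_i|$. The matrix $H[\bar y_1,\dots,\bar y_d]$ is triangular with diagonal entries $\pm1$. So initially $\det(HV(p)H^\top)=d^{-d}$.

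Lemma 2 gives $H\bar a\in[-2,2]^d$ for all $a$. Thus $HV(p)H^\top$ always has trace at most $4d$, and hence determinant at most $4^d$. An update multiplies the determinant by
$$(1-1/d)^{d-1}\big(1-1/d+\|\bar a\|^2_{V(p)^{-1}}/d\big)>8/e>e.$$
There are therefore at most $d\ln(4d)$ updates. Both counts follow from $d+d\ln(4d)\le2d^2$.

*Probing.* For a given $V$, let $f(g)=\max_a|g^\top V^{-1/2}\bar a|$. Call $V$ *bad* if $\mathbb P(f(g)>24d)>e^{-2q}$.

Suppose $f(g)>24d$ and $\|g\|\le4\sqrt d$. The answer to this probe has $\|\bar a\|_{V^{-1}}>12d/(4\sqrt d)=3\sqrt d$, so it triggers an update. Gaussian concentration gives $\mathbb P(\|g\|>4\sqrt d)\le e^{-9d/2}\le e^{-2q}/2$. A bad $V$ thus survives $M$ fresh probes with probability at most $\exp(-Me^{-2q}/2)$. A union bound over the executions of step 2 shows that, with the stated probability, the output is not bad.

*Radius and width.* Let $V$ not be bad, and put $L=\max_a\|\bar a\|_{V^{-1}}$. Then $f(g)\ge L|N|$ for a standard normal $N$. For $q\ge1$,
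$$\mathbb P(|N|>\sqrt q)\ge\frac{e^{-q/2}}{\sqrt{2\pi q}}>e^{-2q}.$$
This forces $L\sqrt q\le24d$.

The median of $f(g)$ is at most $24d$, because $e^{-2q}<1/2$. Since $f$ is $L$-Lipschitz, the Gaussian Poincaré inequality gives $\mathrm{Var}f(g)\le L^2$. A mean and a median differ by at most one standard deviation, so $\mathbb Ef(g)\le24d+L\le48d$. ∎

We also use Talagrand's comparison inequality (Talagrand 2014, Theorems 2.2.27 and 2.4.1; see Vershynin 2018, Section 8.6). Suppose $\mathbb Ee^{v^\top X}\le e^{\|v\|^2/2}$ for all $v\in\mathbb R^d$, and let $S\subset\mathbb R^d$ be bounded. Then for every $y\ge0$, with probability at least $1-2e^{-y}$,
$$\sup_{s\in S}|s^\top X|\le C\Big(\mathbb E_{g\sim N(0,I)}\sup_{s\in S}|s^\top g|+\sqrt y\,\sup_{s\in S}\|s\|\Big).\tag{2}$$

**Proof of Theorem 2.** Step 3 of epoch $j$ takes at most $b_j2^j+2d^2\le3D4^j$ periods, so the policy is well defined. Let $J$ be the epoch containing period $T$. If $J\ge1$, then $3D4^{J-1}\le T$.

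By Lemmas 2 and 3, epoch $j$ uses at most $1+(2j+10)(d+2d^2M_j)\le Ce^{2q}d^2D4^j$ calls. Summing over $j\le J$ proves item 1.

If $J=0$, then $R(T)\le2T\le2\sqrt{3DT}$, and items 2 and 3 follow. From now on assume $J\ge1$, so that $2^J\le2\sqrt{T/D}$.

*Step 1: A recursion for the gap estimates.* Let $\gamma_j$ be the smallest nonnegative number such that, for all $a$,
$$\Delta(a)\le2\hat\Delta_j(a)+\gamma_j,\qquad\hat\Delta_j(a)\le2\Delta(a)+\gamma_j.$$
Always $\gamma_j\le2$. Put $\xi_j=\hat\theta_{j+1}-\theta$ and $Z_j=\max_a(\xi_j^\top a)^2/w_j(a)$. With $h=(2^{-j}+\gamma_j)/32+8Z_j$, every $a$ satisfies
$$|\xi_j^\top a|\le\sqrt{Z_jw_j(a)}\le\frac{w_j(a)}{32}+8Z_j\le\frac{\Delta(a)}{16}+h.$$
Let $\tilde\Delta(a)=\hat\theta_{j+1}^\top(\hat a_{j+1}-a)$, and let $a^*$ be an optimal action. Then
$$\tilde\Delta(a)\ge\hat\theta_{j+1}^\top(a^*-a)\ge\tfrac12\Delta(a)-2h,$$
$$\tilde\Delta(a)=\Delta(a)-\Delta(\hat a_{j+1})+\xi_j^\top(\hat a_{j+1}-a)\le2\Delta(a)+2h.$$
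Both bounds also hold for $\hat\Delta_{j+1}=2\wedge\tilde\Delta$, because $\Delta\le2$. Hence $\gamma_{j+1}\le2\wedge4h$, which gives
$$\gamma_{j+1}\le\frac{2^{-j}+\gamma_j}{8}+\frac{U_j}{b_j},\qquad U_j=b_j\,(2\wedge32Z_j).\tag{3}$$

*Step 2: A pathwise regret bound.* The estimated gaps of the actions played in epoch $j$ sum to at most $b_j+4d^2\le5b_j$. The regret in that epoch is therefore at most $10b_j+3D4^j\gamma_j$.

Let $\Gamma=\sum_{j=0}^J4^j\gamma_j$. Multiplying (3) by $4^{j+1}$ and summing over $j<J$ gives
$$\Gamma\le2+\frac{2^J}{2}+\frac\Gamma2+\frac4D\sum_{j<J}2^jU_j.$$
Consequently,
$$R(T)\le20D2^J+3D\Gamma\le35D2^J+24\sum_{j<J}2^jU_j.\tag{4}$$

*Step 3: The tail of $U_j$.* Condition on everything up to the choice of $p_j$. The actions in step 3 are then fixed, and their Gram matrix $G_j$ satisfies $G_j\succeq b_jV_j$, where $V_j=V(p_j)$. The noise assumption gives
$$\mathbb Ee^{v^\top\xi_j}\le\exp\big(\|v\|^2_{G_j^{-1}}/2\big)\le\exp\big(\|v\|^2_{V_j^{-1}}/(2b_j)\big).$$
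So $X_j=\sqrt{b_j}\,V_j^{1/2}\xi_j$ satisfies the hypothesis of (2). Also $b_jZ_j=\max_a(X_j^\top V_j^{-1/2}\bar a)^2$. If $V_j$ satisfies (1), then (2) shows that
$$U_j\le C_1d^2(1+y/q)\tag{5}$$
with conditional probability at least $1-2e^{-y}$, for an absolute constant $C_1\ge1$.

By Lemma 3, (1) fails with probability at most $2d^2e^{-3b_j}\le e^{-2b_j}$. For $y\le2b_j$, this is at most $e^{-y}$. For $y>2b_j$, inequality (5) holds surely, because $U_j\le2b_j$ and $d^2\ge q$. Thus $W_j=q\,(U_j/(C_1d^2)-1)_+$ satisfies $\mathbb P(W_j>y)\le3e^{-y}$ for all $y\ge0$. Integrating gives $\mathbb EW_j\le3$ and $\mathbb Ee^{W_j/2}\le4$.

*Step 4: Combining the epochs.* Let $W=\sum_{j<J}2^{j-J}W_j$. The weights sum to less than 1. So $\mathbb EW\le3$, and convexity gives $\mathbb Ee^{W/2}\le4$. No independence is needed. By (4),
$$R(T)\le2^J\big(35D+24C_1d^2(1+W/q)\big)\le C\sqrt{DT}+C\,\frac{d^2}q\sqrt{\frac TD}\,W.$$
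Items 2 and 3 now follow from $d^2/q\le D$ and $\mathbb P(W>2\ln(4/\delta))\le\delta$. ∎

**Proof of Corollary 1.** Theorem 1 with $z=4B$ bounds $\mathcal E$ from above. The additive $\ln4$ is absorbed because $Bx/(d^2T)\ge8$.

For the other direction, let $C_2\ge1$ be a constant valid throughout Theorem 2. Take $q=d\wedge\frac14\ln Q$ and $D=\lfloor B^2/(C_2^2T)\rfloor$. Since $Cd\sqrt T\le B\le T/48$, a large enough $C$ ensures that $d^2\le D\le T$, $T\ge C_2d^2$ and $q\ge1$.

Algorithm 2 then makes at most $\sqrt Q\,T^2\le Q$ calls and has expected regret at most $B$. With probability at least $1-\delta$, its regret is at most $B+2C_2^2d^2T\ln(1/\delta)/(qB)$. Choose $\delta$ so that the second term equals $x/2$, and note that $B+x/2<x$. ∎

**Proof of Corollary 2.** For the upper bound, take $q=d\wedge\frac14\ln Q$ and $D=\lceil d^2(1+\ln(1/\delta)/q)\rceil$. If $D\le T$, apply Theorem 2 and count the calls as above. If $D>T$, use $R(T)\le2T$.

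For the lower bound, suppose $z>0$ is achievable. If $z\le T/12$, Theorem 1 with $x=2z$ gives
$$z^2\ge\frac{d^2T\ln(1/(4\delta))}{384\,(d\wedge\ln(4Q))},$$
and $\ln(1/(4\delta))\ge\frac12\ln(1/\delta)$.

It remains to show $z\ge cd\sqrt T$. Theorem 24.2 of Lattimore and Szepesvári (2020) concerns the unit ball with standard Gaussian noise and $d\le2T$. It states that every policy has $\mathbb E[R(T)]\ge m=d\sqrt T/(16\sqrt3)$ for some $\theta$ with $\|\theta\|^2=d^2/(48T)$. On that instance $R(T)\le2T\|\theta\|=8m$. Hence $m\le z+8m\delta$, and so $z\ge m/2$. ∎

**Proof of Theorem 3.** *The family.* A set is specified by a Boolean formula $\phi$ on $k\ge1$ variables and a power $s$ of 4. We require that $\phi$ has length at most $s$ and that
$$\rho^2=12k^2(1+\ln s)/s\le1.$$
Let $n=s^2$ and $d=n+1$. Index the standard basis of $\mathbb R^n$ as $\mathbf e_{(\zeta,\zeta')}$ with $\zeta,\zeta'\in\mathbb F_s$. The action set is $\{a_0\}\cup\mathcal C\cup\mathcal U$, where:

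- $\mathcal C$ consists of all vectors obtained by permuting and changing the signs of the coordinates of $\omega$, where $\omega_i=2k/(\sqrt s\lfloor\sqrt i\rfloor)$ for $1\le i\le n$.
- $\mathcal U$ consists of the unit vectors $s^{-1/2}\sum_{\zeta\in\mathbb F_s}\sigma_\zeta\mathbf e_{(\zeta,f(\zeta))}$. Here the signs $\sigma_\zeta$ are arbitrary, and $f(X)=f_0+\sum_{i=1}^kf_iX^i$, where $f_0\in\mathbb F_s$ is arbitrary and $(f_1,\dots,f_k)\in\{0,1\}^k$ satisfies $\phi$.

The set $\{a_0\}\cup\mathcal C$ spans $\mathbb R^d$. It lies in $\mathcal K$, since
$$\|\omega\|^2\le\frac{4k^2}s\sum_{m=1}^s\frac{2m+1}{m^2}\le\rho^2.$$

*Linear optimization.* Given $v$, sort the absolute values of the coordinates of $v'$ as $m_1\ge\dots\ge m_n$, and put $m_{n+1}=0$. Let $S_j\subseteq\mathbb F_s^2$ index the largest $j$ of them. Sorting gives the best value in $\mathcal C$, which is $\sum_i\omega_im_i$.

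For a polynomial $f$, let $N_j(f)$ count the points of $S_j$ on its graph. With optimal signs, the vector of $f$ has value
$$s^{-1/2}\sum_j(m_j-m_{j+1})N_j(f).$$
We have $\sqrt s\sum_{i\le j}\omega_i\ge2k\sqrt j$. So this value can exceed $\sum_i\omega_im_i$ only if $N_j(f)>2k\sqrt j$ for some $j$.

We list all such $f$ by the method of Sudan (1997). For each $j$, linear algebra gives a nonzero polynomial $P_j(X,Y)$ that vanishes on $S_j$ and has degree at most $\lfloor\sqrt j\rfloor$ in each variable. The degree of $P_j(X,f(X))$ is at most $(k+1)\sqrt j\le2k\sqrt j$. If $N_j(f)>2k\sqrt j$, this polynomial is zero, so $Y-f(X)$ divides $P_j$.

There are at most $\sqrt j$ such factors, and they can be found deterministically in time $\mathrm{poly}(s)$ (Roth and Ruckenstein 2000). Keep those whose coefficients $(f_1,\dots,f_k)$ form a satisfying assignment. Compare their vectors with $a_0$ and with the best point of $\mathcal C$. This proves item 1.

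*The reduction.* Given $\phi$, choose $s$ polynomially large in its length, so that the assumed guarantees apply and $96\rho^2/n\le\frac12d^{-3/2+\varepsilon}$. This is possible because $\rho^2/n=12k^2(1+\ln s)/s^3$ and $d=s^2+1$.

Simulate the policy with parameter $\theta_0=(x/T)a_0$. Accept if it ever plays outside $\{a_0\}\cup\mathcal C$. If $\phi$ is unsatisfiable, then $\mathcal U$ is empty and we never accept.

Suppose $\phi$ is satisfiable but we accept with probability at most $1/4$. Fix a satisfying assignment, and draw $u\in\mathcal U$ by choosing $f_0$ and the signs independently and uniformly. Then $\mathbb E(u^\top y)^2=\|y\|^2/n$, and the input of the policy does not depend on $u$.

Let $E$ be the event that the policy stays in $\{a_0\}\cup\mathcal C$ and that $F$ holds with $z=4B$. Markov's inequality gives $\mathbb P_0(E)\ge1/2$. Put $\Lambda=Bx/(d^{3/2-\varepsilon}T)\ge8$. By Lemma 1, some parameter $\theta_u$ has
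$$\mathbb P\big(R(T)\ge x\big)\ge\tfrac14e^{-\Lambda/2}>e^{-\Lambda},$$
which contradicts the assumed tail bound.

So satisfiable formulas are accepted with probability greater than $1/4$. The reward probabilities are rational, and polynomially many random bits simulate the whole run within total variation $1/8$. Satisfiability is therefore in RP. ∎

**Proof of Theorem 4.** The number of calls follows from $|\mathcal N|\le d3^q$.

Every $y\in\mathbb R^d$ has a block of norm at least $\|y\|/\sqrt{\lceil d/q\rceil}$. Unit vectors at distance at most 1 have inner product at least $1/2$. Hence $\max_{v\in\mathcal N}v^\top y\ge\|y\|/\sqrt\alpha$.

Fix $t$. Let $a^*$ be optimal in $\mathcal A_t$, and put $z^*=\|a^*\|_{V^{-1}}\le1$ and $z_t=\|a_t\|_{V^{-1}}$. Choose $v\in\mathcal N$ with $\sqrt\alpha\,v^\top V^{-1/2}a^*\ge z^*$. For each $s$, the answer $a$ to the call $(v,s)$ satisfies
$$\hat\theta^\top a^*+s\lambda_tz^*\le\hat\theta^\top a+s\lambda_t\sqrt\alpha\|a\|_{V^{-1}}\le\hat\theta^\top a+\alpha\lambda_t\|a\|^2_{V^{-1}}+\lambda_ts^2/4.$$
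If $z^*\ge1/t$, the grid contains some $s\in[z^*,2z^*]$, for which $sz^*-s^2/4\ge\frac34(z^*)^2$. Otherwise take $s=0$. In both cases the choice of $a_t$ gives
$$\hat\theta^\top(a^*-a_t)\le\alpha\lambda_tz_t^2-\tfrac34\lambda_t(z^*)^2+\lambda_t/t^2.\tag{6}$$

We use two results of Abbasi-Yadkori et al. (2011, Theorem 2 and Lemmas 10–11). First, $\sum_{t\le T}z_t^2\le2d\ln(1+T/d)$. Second, with probability at least $1-\delta$, for all $T$ and all periods $t\le T$,
$$\|\hat\theta-\theta\|_V\le\beta_T=\sqrt{d\ln(1+T/d)+2\ln(1/\delta)}+\sqrt d.$$
On this event, (6) yields
$$\theta^\top(a^*-a_t)\le\hat\theta^\top(a^*-a_t)+\beta_T(z^*+z_t)\le(\alpha+1)\lambda_tz_t^2+\frac{\beta_T^2}{\lambda_t}+\frac{\lambda_t}{t^2}.$$
Summing over $t\le T$ gives
$$R(T)\le2(\alpha+1)\lambda_Td\ln(1+T/d)+2\beta_T^2\sqrt{dT/\eta}+2\lambda_T.$$
Since $\alpha\le8d/q$, the theorem follows. ∎
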